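# How Much Will a Rational Attacker Spend? Limits of the 1/e Rule in Multi-Component Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Ebel and Mitra showed that a rational Attacker facing a single component spends at most 1/e of its potential gain. We determine how far this rule extends to monotone systems of many components. As in their model, the Attacker is risk-neutral, its effort is continuous and paid for in advance at linear cost, and its attempts succeed independently. We call the unspent fraction of the gain the *margin*.

Over all systems of $n$ components, the least margin of an optimal attack is asymptotic to $(\hat\xi\, n\log n)^{-1/2}$. Here $\hat\xi\approx0.648$ is the maximum of a function that Ebel and Mitra introduced to analyze the Defender. We then allow any number of components, but require every minimal way of breaching the system to use at most $k$ of them. For identical components the least margin is asymptotic to $k^{-1/2}(\log k)^{-1}$. For arbitrary components it is $k^{-1/2}(\log k)^{-3/2}$, to within a factor $(1+o(1))\sqrt{\log\log k}$. Each result consists of a lower bound for every system in the class and a construction that approaches it.

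## 1 Introduction

A Defender who plans its investments needs an estimate of the resources that will be brought against it. An Attacker who stands to gain $G$ will obviously spend no more than $G$. In their two-sided version of the Gordon–Loeb model [2], Ebel and Mitra [1, Prop. 4.2] obtained a much stronger estimate. Whatever the vulnerability of the system, and hence whatever the Defender has done, the Attacker spends at most $G/e$.

Their system is a single component, and they name networked systems as a direction for further work. In practice a breach often requires a combination of successes, such as a credential together with an exploit, or a quorum of key shares. Many overlapping combinations may suffice. We ask what remains of the Attacker's rule in this setting.

We keep the Attacker of [1] and allow any monotone rule for deciding whether a set of compromised components amounts to a breach. A minimal such set is a *route*, and the largest size of a route is the *depth* of the system. The *margin* of an attack is the fraction of $G$ that is left unspent. For one component the least margin of an optimal attack is $1-1/e$. Our results, as $n,k\to\infty$, are as follows.

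| Class of systems | Least margin of an optimal attack |
|---|---|
| $k$ components in series | $\sim 1/\log k$ |
| all systems of $n$ components | $\sim (\hat\xi\, n\log n)^{-1/2}$ |
| depth at most $k$, identical components | $\sim k^{-1/2}(\log k)^{-1}$ |
| depth at most $k$, arbitrary components | $k^{-1/2}(\log k)^{-3/2}$ times a factor between $1-o(1)$ and $(1+o(1))\sqrt{\log\log k}$ |

The first line is an elementary benchmark. It already shows that no constant below one can replace $1/e$, but it greatly overstates the margin in general systems. The last two lines show that a rule survives however many components there are, provided that the routes are short. The first three lines are sharp, including their constants. We do not close the gap of $\sqrt{\log\log k}$ in the fourth.

The main difficulty is in the constructions. An Attacker spends nearly all of $G$ only if the breach probability rises steeply with its outlay and no other allocation of effort does better. The Attacker's problem is not concave, and short routes invite it to concentrate on a few components. We construct systems of depth $k$ on which no affordable concentration gives a significant advantage.

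### Other Related Work

The closest result is the single-component rule of [1]. For the Defender's 1/e rule, Willemson [3] constructed breach functions that violate it, and Baryshnikov [4] and Lelarge [5] proved it under log convexity. It is remarked in [6] that the Gordon–Loeb bound is not a general limit on offensive spending. We know of no earlier bounds on the Attacker's spending in terms of the size or depth of a general monotone system.

Hausken [7] studies contests over series and parallel systems. Attack-graph games are analyzed in [8] for an Attacker who selects a path, and in [9] for one who adapts to observed outcomes. Our Attacker's problem is formally one of reliability allocation, which is treated in [10] for series systems and in [11] for quorum systems. The symmetrization in Prop. 3.2 is due to Pledger and Proschan [12].

Our lower bounds use two standard tools, the derivative formula of Margulis and Russo [13] and the level-one inequality [14, 15]. We derive the versions that we need. The idea of imitating a threshold by a random family of small sets appears in Talagrand [14] and O'Donnell and Wimmer [16], and a cryptographic counterpart is in [17]. Here the imitation must also withstand every product distribution that the Attacker can afford.

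Section 2 gives the assumptions and notation. Section 3 formulates the Attacker's problem and solves two examples. The lower bounds are in Sec. 4 and the constructions in Sec. 5. Section 6 combines them and compares the outcome with [1], and Sec. 7 concludes. Three proofs are deferred to the Appendix.

## 2 Preliminaries

### 2.1 Basic Variables and Assumptions

For each component $i\in\{1,\dots,n\}$, let

1. $s_i\in(0,1)$ be its vulnerability after the Defender's investments,
2. $y_i\ge0$ be the Attacker's effort against it, a real number,
3. $c_i>0$ be the unit cost of that effort.

We assume the following.

- **A1.** Component $i$ is compromised with probability $p_i=1-(1-s_i)^{y_i}$, independently of the others. The set of compromised components is $V$.
- **A2.** The system is breached when $V\in\mathcal U$. The family $\mathcal U$ is nonempty, is closed under taking supersets, and does not contain the empty set.
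- **A3.** The Attacker chooses all efforts in advance, pays $\sum_i c_iy_i$, gains $G$ from a breach, and maximizes its expected net gain.

For $n=1$ this is the Attacker of [1]. We identify a system with $\mathcal U$. Its routes are the minimal members of $\mathcal U$.

### 2.2 Intensities and Prices

Define the *intensity* and the *price* of component $i$ by

$$x_i=-y_i\log(1-s_i),\qquad w_i=\frac{c_i}{-G\log(1-s_i)}. \tag{2.1}$$

Then $p_i=1-e^{-x_i}$, and the Attacker spends the fraction $w\cdot x$ of $G$. Every positive price vector can occur, and identical components have equal prices. An *attack* is a vector $x\ge0$, and $|x|=\sum_ix_i$. We write $T(x)$ for its breach probability and $Q(x)=1-T(x)$. By A2, $Q(x)>0$.

Equivalently, component $i$ receives an independent Poisson number of *hits* with mean $x_i$, and is compromised if it is hit at least once. Hence

$$\Pr[\,|V|\ge N\,]\le F_N(|x|)\le \frac{|x|^N}{N!},\qquad\text{where } F_N(t)=\Pr[\mathrm{Poisson}(t)\ge N]. \tag{2.2}$$

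If intensity $t$ is spread evenly over $n$ components, the probability that some component is hit twice is at most $t^2/(2n)$.

### 2.3 The Function ξ

The following function governs the Defender's problem in [1, Sec. 5.2]:

$$\xi(p)=\frac{(1-p)\log^2(1-p)}{p},\qquad \xi(0)=\xi(1)=0. \tag{2.3}$$

With $p=1-e^{-x}$ it equals $x^2/(e^x-1)$. Its unique maximum is at the positive root of $x=2(1-e^{-x})$. The maximum value is $\hat\xi\approx0.648$, attained at $p=\hat s\approx0.797$.

## 3 The Attacker: Optimization, Break-Even, Examples

### 3.1 Attacker's Optimization Problem

In units of $G$, the Attacker solves

$$\max_{x\ge0}\ \big[\,T(x)-w\cdot x\,\big]. \tag{3.1}$$

A maximizer exists because $T$ is continuous and bounded. The *margin* of an optimal attack $x$ is $\rho=1-w\cdot x$. Comparison with the zero attack and the first order condition give

$$0\le T(x)-w\cdot x\le\rho,\qquad Q(x)\le\rho,\qquad w_i=-\frac{\partial Q}{\partial x_i}\ \text{ whenever } x_i>0. \tag{3.2}$$

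We study the infimum of the margin of optimal attacks over three classes:

- $\rho_{\rm size}(n)$, for systems of $n$ components with arbitrary prices;
- $\rho_{\rm equal}(k)$, for systems of any size and depth at most $k$, with equal prices;
- $\rho_{\rm depth}(k)$, for systems of any size and depth at most $k$, with arbitrary prices.

### 3.2 Break-Even Prices

Fix a positive vector $u$ of relative prices. The *yield* of an attack $x\neq0$ is $Y(x)=T(x)/(u\cdot x)$.

**Proposition 3.1.** *Suppose that no route has size one. Then the yield has a maximizer $\bar x$. Let $w=Y(\bar x)u$ and $\varepsilon>0$.*

1. *At prices $w$, the attack $\bar x$ is optimal and has margin $Q(\bar x)$.*
2. *At prices $(1+\varepsilon)w$, only the zero attack is optimal.*
3. *At prices $w/(1+\varepsilon)$, every optimal attack has positive net gain and spends at least the fraction $T(\bar x)/(1+\varepsilon)$ of $G$.*

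*Proof.* By (2.2), $T(x)\le\min(1,|x|^2/2)$. So the yield tends to zero as $|x|\to0$ and as $|x|\to\infty$, and it attains its positive maximum. We have $T(x)\le w\cdot x$ for all $x$, with equality at $\bar x$. This gives the first two statements. If $x$ is optimal at prices $w/(1+\varepsilon)$, then

$$\frac{\varepsilon}{1+\varepsilon}\,w\cdot x\ \ge\ T(x)-\frac{w\cdot x}{1+\varepsilon}\ \ge\ \frac{\varepsilon}{1+\varepsilon}\,T(\bar x)>0,$$

which gives the third. ∎

The constructions of Sec. 5 use break-even prices. By the third statement, their conclusions do not depend on how the Attacker breaks ties.

### 3.3 Examples

An *$m$-out-of-$n$ system* is breached when $|V|\ge m$. Let $F(t)$ be its breach probability when every intensity equals $t$. Then

$$F'(t)=m\binom nm(1-e^{-t})^{m-1}e^{-(n-m+1)t}, \tag{3.3}$$

which is a log-concave density on $(0,\infty)$.

**Proposition 3.2.** *In an $m$-out-of-$n$ system, equal intensities maximize $T(x)$ for given $|x|$. If $t>0$ and $tF'(t)\le F(t)$, then at the equal prices $F'(t)/n$ the attack $x_i\equiv t$ is optimal. It spends the fraction $tF'(t)$.*

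*Proof.* Fix $x_i+x_j$ and the other intensities. Then $T$ is a constant plus nonnegative multiples of $1-e^{-x_i-x_j}$ and $p_ip_j$. The first is fixed, and the second is largest when $x_i=x_j$. So, among the maximizers for given $|x|$, one that minimizes $\sum x_i^2$ has equal intensities.

The density $F'$ increases strictly up to its mode and decreases strictly afterwards. The condition $tF'(t)\le F(t)$ therefore places $t$ beyond the mode. It follows that $F(t')-t'F'(t)$ is maximized at $t'=0$ or at $t'=t$, and its value at $t$ is nonnegative. ∎

The *series system* is the case $m=n=k$.

**Proposition 3.3.** *Over all price vectors, the largest fraction of $G$ spent by an optimal attack on $k$ components in series is*

$$\beta_k=\max\big\{kte^{-t}(1-e^{-t})^{k-1}:\ t>0,\ kt\le e^t-1\big\}.$$

*In particular $\beta_1=1/e$, $\beta_2\approx0.521$, $\beta_3\approx0.616$, and $1-\beta_k\sim1/\log k$.*

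The proof is in Appendix A.1. Series systems are not extremal even at depth two. In the 2-out-of-$n$ system take $t=2/n$. As $n\to\infty$, we have $F(t)\to1-3e^{-2}\approx0.594$ and $tF'(t)\to4e^{-2}\approx0.541$. By Prop. 3.2, for large $n$ an optimal attack spends more than $\beta_2$.

## 4 Lower Bounds on the Margin

In this section $x$ is an optimal attack, $\rho$ is its margin and $Q=Q(x)$. We write $E[Z;\text{fail}]$ for the expectation of $Z$ times the indicator of $V\notin\mathcal U$. Jensen's inequality, applied conditionally on failure, gives

$$E[Z;\text{fail}]\ \le\ Q\log E[e^Z\mid\text{fail}]\ \le\ Q\Big\{\log\frac1Q+\log Ee^Z\Big\}. \tag{4.1}$$

### 4.1 Systems of n Components

For $x_i>0$, let $Z_i=x_i$ if $i\notin V$, and $Z_i=-x_i(1-p_i)/p_i$ if $i\in V$. For $x_i=0$, let $Z_i=0$. These variables are independent, with

$$EZ_i=0,\qquad EZ_i^2=\xi(p_i).$$

For $x_i>0$, the variable $Z_i$ is $-x_i$ times the derivative in $x_i$ of the log-probability of the outcome $V$. So (3.2) gives $w_ix_i=E[Z_i;\text{fail}]$, and therefore

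$$1-\rho=E\Big[\sum_iZ_i;\text{fail}\Big]. \tag{4.2}$$

For real $z$ we have $e^z\le1+z+z^2/2+\max(z,0)^3e^z/6$. Also $x^3e^{-x/2}\le216e^{-3}<12$ for $x\ge0$. Hence, for $0<\lambda\le1/2$,

$$\log Ee^{\lambda Z_i}\le\tfrac12\lambda^2\xi(p_i)+2\lambda^3.$$

Now apply (4.1) with $Z=\lambda\sum Z_i$. Recall that $Q\le\rho$ and that $q\log(1/q)$ increases on $(0,1/e]$. Whenever $\rho\le r\le1/e$, we obtain

$$\lambda(1-r)\ \le\ r\Big\{\log\frac1r+\frac{\lambda^2}2\sum_i\xi(p_i)+2n\lambda^3\Big\}. \tag{4.3}$$

**Proposition 4.1.** $\ \rho_{\rm size}(n)\ge(1-o(1))\,(\hat\xi\,n\log n)^{-1/2}$.

*Proof.* Fix $0<b<1$ and suppose that $\rho\le r=b(\hat\xi n\log n)^{-1/2}$. Take $\lambda=\{\log n/(\hat\xi n)\}^{1/2}$. The expression in braces in (4.3) is at most $(1+o(1))\log n$, so the right side is at most $(b+o(1))\lambda$. The left side is $(1-o(1))\lambda$. This is impossible for large $n$. ∎

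### 4.2 Systems of Depth k

To remove the dependence on $n$, we bound the quantity

$$W=\sum_ix_iw_i^2$$

from both sides. The upper bound comes from the first order condition and the lower bound from global optimality.

Let $M_i$ be the number of hits on component $i$. Differentiating the Poisson probabilities and using (3.2) gives $w_ix_i=E[x_i-M_i;\text{fail}]$. Put $Z=Q^{-1}\sum_iw_i(x_i-M_i)$. Then $E[Z;\text{fail}]=W/Q$, and

$$\log Ee^Z=\sum_ix_i\Big(e^{-w_i/Q}-1+\frac{w_i}Q\Big)\le\frac W{2Q^2}.$$

Substitution in (4.1) yields

$$W\le2Q^2\log\frac1Q. \tag{4.4}$$

Next let the depth be at most $k$, where $k\ge3$, and let $A$ be any route. The Attacker could put intensity $t$ on each component of $A$ and nothing elsewhere. Its net gain would be at least $1-ke^{-t}-t\sum_{i\in A}w_i$. By (3.2), this cannot exceed $\rho$. Taking $t=\log(k\log k)$, we find

$$\sum_{i\in A}w_i\ \ge\ \mu:=\frac{1-\rho-1/\log k}{\log(k\log k)}\qquad\text{for every route }A. \tag{4.5}$$

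Assume that $\mu>0$. If prices are equal, their common value is at least $\mu/k$, and so

$$W\ge(1-\rho)\,\mu/k. \tag{4.6}$$

For arbitrary prices, the Cauchy–Schwarz inequality gives $\sum_{i\in A}w_i^2\ge\mu^2/k$ for every route. The set $V$ contains a route with probability $T(x)\ge1-\rho$. Since $x_i\ge p_i$,

$$W\ \ge\ E\sum_{i\in V}w_i^2\ \ge\ (1-\rho)\,\mu^2/k. \tag{4.7}$$

**Proposition 4.2.**

$$\rho_{\rm equal}(k)\ge\frac{1-o(1)}{\sqrt k\,\log k},\qquad \rho_{\rm depth}(k)\ge\frac{1-o(1)}{\sqrt k\,(\log k)^{3/2}}.$$

*Proof.* Let $j=1$ for equal prices and $j=2$ for arbitrary prices. Fix $0<b<1$ and suppose that $\rho\le bk^{-1/2}(\log k)^{-(j+1)/2}$. Then $\mu\sim1/\log k$, so (4.6) or (4.7) gives $W\ge(1-o(1))/(k\log^jk)$.

The function $q^2\log(1/q)$ increases for small $q$, and $Q\le\rho$. So (4.4) gives $W\le(b^2+o(1))/(k\log^jk)$. The two bounds are incompatible for large $k$. ∎

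## 5 Systems That Approach the Bounds

### 5.1 Location of the Break-Even Attack

Each construction will be reduced to maximizing a ratio $F(t)/(t+d)$, where $F$ is a nearly Gaussian distribution function and $d$ is a fixed outlay. Two of the reductions are approximate, so we also need to locate near-maximizers.

**Proposition 5.1.** *Consider a sequence of smooth, positive, log-concave densities $f$ on $(0,\infty)$, with distribution functions $F$ and modes $t_0>0$, together with numbers $\sigma>0$ and $d\ge0$. Put*

$$\varepsilon=\frac\sigma{t_0+d},\qquad \ell=\log\frac1\varepsilon,\qquad r=\frac\varepsilon{\sqrt{2\ell}},\qquad R(t)=\frac{F(t)}{t+d}.$$

*Assume that $\varepsilon\to0$, that $\sigma\ell<t_0$, and that $-\sigma^2(\log f)''\to1$ uniformly on $|t-t_0|\le\sigma\ell$. If a sequence of points $t$ satisfies $R(t)\ge(1-o(r))\sup R$, then*

$$1-F(t)\le(1+o(1))\,r.$$

The proof is in Appendix A.2.

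The function $F_N$ of (2.2) has density $f(t)=t^{N-1}e^{-t}/(N-1)!$, for which $-(\log f)''=(N-1)/t^2$. The proposition therefore applies to $F_N$ with

$$t_0=\sigma^2=N-1,\qquad\text{provided that } N\to\infty \text{ and } \ell=o(\sqrt N). \tag{5.1}$$

### 5.2 A Quorum of About Eighty Percent

**Proposition 5.2.** *At equal break-even prices, the $\lceil\hat sn\rceil$-out-of-$n$ system has an optimal attack with margin at most $(1+o(1))(\hat\xi\,n\log n)^{-1/2}$.*

*Proof.* Let $m=\lceil\hat sn\rceil$. By Prop. 3.2, the yield is maximized by $x_i\equiv t$, where $t$ maximizes $F(t)/t$. The mode $t_0$ of the density $f$ in (3.3) satisfies

$$p_0:=1-e^{-t_0}=(m-1)/n\to\hat s.$$

Moreover $-(\log f)''(t)=(m-1)e^t/(e^t-1)^2$. Let $\sigma^{-2}=n(1-p_0)/p_0$, which is its value at $t_0$, and let $d=0$. Then

$$\varepsilon^{-2}=t_0^2/\sigma^2=n\,\xi(p_0)\sim\hat\xi n.$$

Since $\sigma\ell\to0$ and $t_0$ has a positive limit, the hypotheses of Prop. 5.1 hold, with $r\sim(\hat\xi n\log n)^{-1/2}$. By Prop. 3.1, the margin is $1-F(t)\le(1+o(1))r$. ∎

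### 5.3 Counting with Short Routes

A larger quorum gives a smaller margin, but a quorum of $N$ has depth $N$. The next result lets a system of small depth behave like a large quorum against all affordable attacks.

**Proposition 5.3.** *Let $k\ge8$, and let $(\mathcal U_j)$ be a finite list of systems of depth at most $k$ on the same $n$ components. Let $h(V)$ be the number of indices $j$ with $V\in\mathcal U_j$. Let $\mathcal X$ be a set of attacks, each of which breaches each $\mathcal U_j$ with probability at most $\eta>0$, where*

$$(nk)^n\,e^{-1/(k\eta)}\le\tfrac12. \tag{5.2}$$

*For any $H\ge k$ and any attack $x^0$, some union $\mathcal U$ of members of the list has a breach probability that satisfies*

$$T(x)\le\Pr\nolimits_x[\,h(V)>H/k^2\,]+4/k\quad\text{for all }x\in\mathcal X, \tag{5.3}$$

$$T(x^0)\ge\Pr\nolimits_{x^0}[\,h(V)\ge H\,]-1/k. \tag{5.4}$$

The proof is in Appendix A.3. Every route of $\mathcal U$ is a route of some $\mathcal U_j$, so $\mathcal U$ has depth at most $k$. In our applications the right side of (5.4) is positive, so $\mathcal U$ is nonempty.

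We verify (5.2) by a coupon-collector estimate. Suppose that $m$ disjoint groups of components receive total intensity at most $(1-\delta)m\log m$. By concavity of $\log(1-e^{-t})$,

$$\Pr[\text{every group is hit}]\le\big(1-m^{-(1-\delta)}\big)^m\le\exp(-m^\delta). \tag{5.5}$$

If $m\ge k/2$ and $n$ is polynomial in $k$, then $\eta=\exp(-m^\delta)$ satisfies (5.2) for fixed $\delta>0$ and large $k$.

In the next two subsections $\delta\in(0,1/10)$ is fixed, $k\to\infty$, and

$$\nu=k^{-3/4}.$$

Implied constants may depend on $\delta$.

### 5.4 Equal Prices

**Proposition 5.4.** $\ \rho_{\rm equal}(k)\le(1+o(1))\,k^{-1/2}(\log k)^{-1}$.

*Proof.* We imitate a quorum of $N=\lfloor(1-2\delta)k\log k\rfloor$.

*(i) The reduced problem.* Let $R(t)=F_N(t)/t$ and $R^*=\max R$. Markov's inequality gives $R^*\le1/N$, and Chebyshev's inequality at $t=N+N^{2/3}$ then gives $R^*\sim1/N$. The function $R$ increases up to the mode $N-1$. So a maximizer $t^*$ satisfies $N-1\le t^*\le1/R^*$, and consequently $t^*\sim N$ and $F_N(t^*)\to1$.

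*(ii) The system.* Take $n=k^4$ components, each of relative price $1$. The list contains, for each set of $k$ components, the system whose only route is that set. Thus $h(V)=\binom{|V|}k$. Let

$$\mathcal X=\{x:|x|\le(1-\delta)k\log k\},\qquad H=k^2\binom{N-1}k,$$

and let $x^0$ spread intensity $t^*+\nu N$ evenly. By (5.5), Prop. 5.3 applies. Let $\mathcal U$ be the system that it provides.

The inequality $h(V)>H/k^2$ is equivalent to $|V|\ge N$. Hence (2.2) and (5.3) give

$$T(x)\le F_N(|x|)+4/k\qquad\text{for }x\in\mathcal X. \tag{5.6}$$

*(iii) An attack of high yield.* Let $N'=\lceil k^{2/k}N\rceil=N+O(\log^2k)$. Since $\binom{N'}k\ge(N'/N)^k\binom Nk$, we have $h(V)\ge H$ whenever $|V|\ge N'$.

Under $x^0$, the number of hits is the sum of independent Poisson variables with means $t^*$ and $\nu N$. With probability $1-O(1/k)$, the second is at least $N'-N$ and no component is hit twice. So (5.4) gives $T(x^0)\ge F_N(t^*)-O(1/k)$. A maximizer $\bar x$ of the yield therefore satisfies

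$$Y(\bar x)\ge Y(x^0)\ge(1-O(\nu))R^*. \tag{5.7}$$

*(iv) The margin.* Put $t=|\bar x|$. Since $t\le1/Y(\bar x)\le(1+o(1))N$, we have $\bar x\in\mathcal X$. Also $t\ge k/10$, because otherwise (2.2) bounds the yield by $t^{k-1}/k!$, which is exponentially small in $k$. It follows that $4/(kt)=O(\nu)R^*$. Now (5.6) and (5.7) give

$$R(t)\ge(1-O(\nu))R^*.$$

Apply Prop. 5.1 with (5.1) and $d=0$. Here $r\sim(N\log N)^{-1/2}$ and $\nu=o(r)$, so $1-F_N(t)\le(1+o(1))r$. Using (5.7) again,

$$T(\bar x)=t\,Y(\bar x)\ge(1-O(\nu))\,tR^*\ge(1-O(\nu))F_N(t).$$

By Prop. 3.1, the margin at break-even prices is

$$Q(\bar x)\le(1+o(1))\,r=\frac{1+o(1)}{\sqrt{1-2\delta}\,\sqrt k\,\log k}.$$

Since $\delta$ is arbitrary, the proposition follows. ∎

### 5.5 Two Prices

By (4.4), a smaller margin requires a smaller value of $W$. Most of the spending must therefore go to very cheap components. By (4.5), every route must nevertheless contain expensive ones.

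We meet both requirements by asking for expensive components of every color, in a coloring that varies with the route. Completing a prescribed coloring takes about $k\log k$ expensive hits. An Attacker who accepts any coloring will find it best to buy at most about $k\log\log k$ of them, and to spend the rest on cheap components.

**Proposition 5.5.** $\ \rho_{\rm depth}(k)\le(1+o(1))\,k^{-1/2}(\log k)^{-3/2}\sqrt{\log\log k}$. *Two distinct prices suffice.*

*Proof.* Put

$$k_2=\lceil\delta k\rceil,\quad k_1=k-k_2,\quad a=\frac1{(1-2\delta)k_1\log k_1},\quad J=k^3,\quad C=\log\log k.$$

Let $\kappa(N)$ be the probability that $N$ independent uniform draws from $k_1$ colors include every color, and let $g(N)=\kappa(N)^{-1/k_2}$. The function $g$ is nonincreasing and at least $1$. It is finite exactly when $N\ge k_1$.

*(i) The reduced problem.* For integers $N\ge k_1$ and real $t\ge0$, let

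$$R(N,t)=\frac{F_N(t)}{at+g(N)},\qquad R^*=\sup R\le1.$$

Let $N_0=\lceil(C+1)k_1\rceil$. A Poisson number of draws with mean $Ck_1$ includes every color with probability $(1-e^{-C})^{k_1}$. That number exceeds $N_0$ with probability at most $e^{-k_1/(2C+2)}$, by the Chernoff bound. For large $k$, therefore,

$$\kappa(N_0)\ge\Big(1-\frac1{\log k}\Big)^{k_1}-e^{-k_1/(2C+2)}\ge e^{-3k_1/\log k}.$$

Thus $g(N_0)=1+O(1/\log k)$. Chebyshev's inequality gives $F_{N_0}((C+2)k_1)=1-O(C/k)$. Since $ak_1$ is of order $1/\log k$,

$$1/R^*\le1+ak_1(C+O(1))=1+o(1).$$

Call a pair $(N,t)$, depending on $k$, *good* if $R(N,t)\ge(1-O(\nu))R^*$. A good pair satisfies

$$\frac{at+g(N)}{F_N(t)}\le1+ak_1(C+O(1)).$$

Since $g\ge1\ge F_N$, this implies

$$t\le k_1(C+O(1)),\quad g(N)\to1,\quad F_N(t)\to1,\quad N\le(1+o(1))Ck_1. \tag{5.8}$$

The last bound uses Markov's inequality $F_N(t)\le t/N$.

For a good pair, apply Prop. 5.1 to $F_N$, with (5.1) and $d=g(N)/a$. By (5.8), $t_0+d\sim1/a$. Hence

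$$\varepsilon\sim a\sqrt N,\qquad \ell\sim\tfrac12\log k,\qquad r\sim a\sqrt{N/\log k}.$$

Since $N\ge k_1$, we have $\ell=o(\sqrt N)$ and $\nu=o(r)$. Also $R^*\ge\sup_{t'}R(N,t')$, so $t$ is a near-maximizer in the required sense. We conclude that

$$1-F_N(t)\le(1+o(1))\,a\sqrt{Ck_1/\log k}\qquad\text{for every good pair.} \tag{5.9}$$

*(ii) The system.* Take $k^7$ *expensive* components of relative price $a$, and $k^7$ *cheap* components of relative price $1/J$. Call this price vector $u$.

The list has one system for each pair $(\pi,A)$, where $\pi$ is a coloring of the expensive components that uses all $k_1$ colors, and $A$ is a set of $k_2$ cheap components. That system is breached when $V$ contains $A$ and an expensive component of every color. Its routes have exactly $k$ elements. If $V$ has $N_1$ expensive and $N_2$ cheap members, then

$$h(V)=K\,\kappa(N_1)\binom{N_2}{k_2},\qquad\text{where } K=k_1^{\,k^7}.$$

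Let $H=KJ^{k_2}/k_2!$. Bounding the binomial coefficient from above and below gives

$$h(V)>H/k^2\ \Longrightarrow\ g(N_1)<k^{2/k_2}N_2/J, \tag{5.10}$$

$$N_2\ge g(N_1)J+k_2\ \Longrightarrow\ h(V)\ge H. \tag{5.11}$$

Let $\mathcal X=\{x:u\cdot x\le1+\delta\}$. An attack in $\mathcal X$ puts intensity at most $(1+\delta)/a\le(1-\delta)k_1\log k_1$ on the expensive components. So (5.5) applies to the color classes of every $\pi$, and (5.2) holds with $\eta=\exp(-k_1^\delta)$.

Choose $(N^*,t^*)$ with $R(N^*,t^*)\ge(1-\nu)R^*$. Let $x^0$ spread intensity $t^*$ evenly over the expensive components, and intensity $(g(N^*)+\nu)J$ evenly over the cheap ones. Let $\mathcal U$ be the system provided by Prop. 5.3.

*(iii) An attack of high yield.* The pair $(N^*,t^*)$ satisfies (5.8). Under $x^0$, with probability $1-O(1/k)$, no component is hit twice and, by Chebyshev's inequality, there are at least $g(N^*)J+k_2$ cheap hits. If there are also at least $N^*$ expensive hits, then (5.11) applies. Hence (5.4) gives $T(x^0)\ge F_{N^*}(t^*)-O(1/k)$.

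Since $u\cdot x^0=at^*+g(N^*)+\nu$, a maximizer $\bar x$ of the yield satisfies

$$Y(\bar x)\ge(1-O(\nu))R^*=1-o(1). \tag{5.12}$$

*(iv) The margin.* By (5.12), $u\cdot\bar x\le1+o(1)$, so $\bar x\in\mathcal X$. Let $t$ and $bJ$ be its total intensities on the expensive and cheap components. Then $u\cdot\bar x=at+b$, with $t>0$ and $b\le2$.

We first show that $T(\bar x)>6/k$. Otherwise (5.12) gives $at=O(1/k)$, and so $t=O(\log k)$. A breach needs $k_1$ expensive hits, so the yield is at most $t^{k_1-1}/(a\,k_1!)$. This tends to zero, contrary to (5.12).

By Chebyshev's inequality, $N_2\le(b+1/k)J$ except with probability at most $2/k$. Also $k^{2/k_2}(b+1/k)\le b+\nu$ for large $k$. So (5.3) and (5.10) give

$$T(\bar x)\le\Pr[\,g(N_1)\le b+\nu\,]+6/k.$$

The probability on the right must be positive. Hence there is a least integer $N\ge k_1$ with $g(N)\le b+\nu$, and

$$T(\bar x)\le F_N(t)+6/k,\qquad u\cdot\bar x\ge at+g(N)-\nu.$$

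Since $at+g(N)\ge1$, these inequalities and (5.12) show that $(N,t)$ is good. They also give

$$T(\bar x)=Y(\bar x)\,(u\cdot\bar x)\ge(1-O(\nu))\,R^*\{at+g(N)\}\ge(1-O(\nu))F_N(t).$$

By Prop. 3.1 and (5.9), the margin at break-even prices is

$$Q(\bar x)\le\frac{1+o(1)}{(1-2\delta)\sqrt{1-\delta}}\cdot\frac{\sqrt{\log\log k}}{\sqrt k\,(\log k)^{3/2}}.$$

Since $\delta$ is arbitrary, the proposition follows. ∎

## 6 The Attacker's Rule for Multi-Component Systems

### 6.1 Main Result

Propositions 4.1, 4.2, 5.2, 5.4 and 5.5 together give the following.

**Theorem 6.1.** *Under A1–A3, as $n,k\to\infty$,*

$$\rho_{\rm size}(n)\sim\frac1{\sqrt{\hat\xi\,n\log n}},\qquad\qquad \rho_{\rm equal}(k)\sim\frac1{\sqrt k\,\log k},$$

$$\frac{1-o(1)}{\sqrt k\,(\log k)^{3/2}}\ \le\ \rho_{\rm depth}(k)\ \le\ \frac{(1+o(1))\sqrt{\log\log k}}{\sqrt k\,(\log k)^{3/2}}.$$

The Defender's investments enter (3.1) only through the prices. The lower bounds on $\rho_{\rm size}$ and $\rho_{\rm depth}$ therefore hold after any investment decision, and in particular at any Stackelberg equilibrium.

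Unequal prices make no asymptotic difference for a given number of components, since Prop. 5.2 uses equal prices. For a given depth they make an unbounded difference, since $\rho_{\rm depth}(k)/\rho_{\rm equal}(k)\to0$.

### 6.2 Comparisons with the Single-Component Model

In [1], the constants $\hat\xi$ and $\hat s$ locate transitions in the Defender's policy. Here they arise because $\xi(p_i)=EZ_i^2$ is the Fisher information about $\log x_i$ in the outcome at component $i$. The same quantity is familiar from dilution assays [18].

The value $\hat s$ is forced. Consider optimal attacks on systems of $n$ components whose margins are asymptotic to $\rho_{\rm size}(n)$. Suppose that $\sum_i\xi(p_i)\le\xi'n$ along a subsequence, for some $0<\xi'<\hat\xi$. The proof of Prop. 4.1 then applies with $\xi'$ in place of $\hat\xi$, which is a contradiction. Hence $n^{-1}\sum_i\xi(p_i)\to\hat\xi$. Since $\xi$ has a unique maximum, all but $o(n)$ components are compromised with probability $\hat s+o(1)$.

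The arms race also ends differently. For one component, the Attacker's spending declines continuously to zero as the Defender approaches the Price of Deterrence [1, Sec. 4.3]. In the systems of Sec. 5, let the Defender raise all prices in proportion. By Prop. 3.1, the Attacker spends almost all of $G$ just below the break-even prices, and nothing just above them.

## 7 Conclusions

For monotone systems under A1–A3, the Attacker's 1/e rule is replaced by a margin that decays like the inverse square root of the size or the depth, up to logarithmic factors. We have found the exact asymptotics for a given size, and for a given depth with identical components. For a given depth with arbitrary components, a factor $\sqrt{\log\log k}$ remains open.

Exact values at small depth would be useful. At depth two, we do not know whether an optimal attack can spend more than the fraction $4/e^2$ approached in Sec. 3.3. The systems of Secs. 5.4 and 5.5 come from a random choice and require large $k$, so explicit examples would also be of interest. Finally, our bounds rely on effort being committed in advance. An Attacker who adapts to outcomes, as in [9], calls for a separate analysis.

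## Appendix

### A.1

*Proof of Prop. 3.3.* For the series system, $F(t)=(1-e^{-t})^k$. The constraint $kt\le e^t-1$ is the condition $tF'(t)\le F(t)$, and the expression being maximized is $tF'(t)$. So every value in the definition of $\beta_k$ is attained, by Prop. 3.2.

Conversely, let $x\ne0$ be optimal for some prices. Every $x_i$ is positive, since otherwise the net gain would be negative. By (3.2), the fraction spent is $T(x)\Sigma$, where

$$\Sigma=\sum_i\frac{x_i}{e^{x_i}-1}\le1.$$

Put $z_i=-\log p_i$. Then

$$\frac{x_i}{e^{x_i}-1}=1-\sum_{j\ge1}\frac{e^{-jz_i}}{j(j+1)},$$

which is concave in $z_i$. Replacing the $z_i$ by their mean preserves $T$ and does not decrease $\Sigma$. Now raise the common intensity $t$ until $kt/(e^t-1)$ equals the original value of $\Sigma$. This does not decrease $T$, and the resulting $t$ satisfies the constraint. Hence $T(x)\Sigma\le\beta_k$.

For $k\ge3$, the constraint is $t\ge t_k$, where $t_k>0$ solves $e^t=1+kt$. We have $t_k>2-1/k$, because $e^{2-1/k}<2k$. For $t\ge t_k$, the logarithmic derivative of $tF'(t)$ is

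$$\frac1t-1+\frac{k-1}{e^t-1}\le\frac{2-1/k}t-1<0.$$

So $\beta_k=(1-e^{-t_k})^k$. Since $t_k\sim\log k$, we get $1-\beta_k\sim ke^{-t_k}\sim1/\log k$. The stated numerical values correspond to $t=1$, $t\approx1.446$ and $t\approx1.904$. ∎

### A.2

*Proof of Prop. 5.1.* Let $\varphi(z)=\log f(t_0)-\log f(t_0+\sigma z)$ for $z>-t_0/\sigma$. This function is convex, and $\varphi(0)=\varphi'(0)=0$. Uniformly for $|z|\le\ell$,

$$\varphi'(z)=(1+o(1))z,\qquad\varphi(z)=(1+o(1))z^2/2.$$

Eventually $\varphi(\pm1)\ge1/3$, and then convexity gives $\varphi(z)\ge|z|/3$ for $|z|\ge1$. Hence $\sigma f(t_0)=1/\int e^{-\varphi}\ge1/8$.

Fix $0<\theta<1$, and choose $b<1$ with $(1+\theta)b>1+\theta/2$. Let $z_b=b\sqrt{2\ell}$. Integration over $[z_b,z_b+1]$ gives

$$1-F(t_0+\sigma z_b)\ge\tfrac18e^{-\varphi(z_b+1)}=\varepsilon^{\,b^2+o(1)}, \tag{A2.1}$$

which eventually exceeds $3r$.

Define $t_1$ by $1-F(t_1)=(1+\theta)r$. By (A2.1), $t_1>t_0+\sigma z_b$. Beyond $t_1$, the density therefore decays at exponential rate at least $\varphi'(z_b)/\sigma$, so that $1-F(t_1)\le\sigma f(t_1)/\varphi'(z_b)$. Eventually, for all $t\in[t_0,t_1]$,

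$$f(t)\ge f(t_1)\ge\frac{(1+\theta)\,r\,(b-o(1))\sqrt{2\ell}}\sigma\ge\frac{1+\theta/2}{t_0+d}.$$

On this interval it follows that

$$(\log R)'(t)=\frac{f(t)}{F(t)}-\frac1{t+d}\ge f(t)\Big(1-\frac1{1+\theta/2}\Big)\ge\frac\theta3f(t).$$

Suppose that $t\ge t_0$ and $1-F(t)\ge(1+2\theta)r$. Then $t<t_1$, and integration from $t$ to $t_1$ gives

$$R(t)\le e^{-\theta^2r/3}R(t_1). \tag{A2.2}$$

By (A2.1), this applies to $t=t_0$. On $[0,t_0]$ the function $F$ is convex with $F(0)=0$, so both $F(t)/t$ and $t/(t+d)$ are nondecreasing there. Thus (A2.2) also holds for all $0<t\le t_0$.

A sequence with $R(t)\ge(1-o(r))\sup R$ eventually violates (A2.2). It therefore eventually satisfies $1-F(t)<(1+2\theta)r$. Since $\theta$ is arbitrary, the proof is complete. ∎

### A.3

*Proof of Prop. 5.3.* Keep each index $j$ independently with probability $k/H$, and let $\mathcal U$ be the union of the systems kept.

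A fixed set $V$ with $h(V)\ge H$ lies outside $\mathcal U$ with probability at most $e^{-k}$. By Markov's inequality, the quantity $\Pr_{x^0}[h(V)\ge H,\ V\notin\mathcal U]$ exceeds $1/k$ with probability at most $ke^{-k}<1/4$. So (5.4) fails with probability less than $1/4$.

For $x\in\mathcal X$, let

$$a_j=\Pr\nolimits_x[\,V\in\mathcal U_j,\ h(V)\le H/k^2\,].$$

Then $0\le a_j\le\eta$, and $\sum_ja_j\le H/k^2$ by the definition of $h$. Let $\Lambda(x)$ be the sum of the $a_j$ over the indices kept. Since $e^z-1\le2z$ on $[0,1]$,

$$Ee^{\Lambda(x)/\eta}\le\exp\Big(\frac kH\sum_j\big(e^{a_j/\eta}-1\big)\Big)\le e^{2/(k\eta)}.$$

Hence $\Pr[\Lambda(x)>3/k]\le e^{-1/(k\eta)}$.

Divide the cube $[0,1]^n$ of vectors $(p_i)$ into $(nk)^n$ boxes of side $1/(nk)$. From each box that contains the vector of an attack in $\mathcal X$, select one such attack. By (5.2), with probability at least $1/2$, every selected attack has $\Lambda(x)\le3/k$. Fix a choice of $\mathcal U$ for which this holds and (5.4) holds.

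By the union bound, the event $\{V\in\mathcal U,\ h(V)\le H/k^2\}$ has probability at most $3/k$ under every selected attack. Two attacks in the same box can be coupled so that their compromised sets differ with probability at most $1/k$. The event therefore has probability at most $4/k$ under every attack in $\mathcal X$, which gives (5.3). ∎
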